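\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
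\newcommand{\KC}{\mathcal{K}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Nonlinear pole placement and stabilization of linear control systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a pole placement theorem for nonlinear dynamics. If a linear control system on a connected Lie group satisfies the ad-rank condition, then every $C^1$-small perturbation of its drift with bounded derivatives is smoothly conjugate, on the whole group, to the closed loop of a small smooth static feedback. The same holds for any smooth control system on a compact manifold whose linearizations along the orbits of the drift are controllable. We use this to extend the Sussmann--Sontag--Yang theorem to linear control systems on all connected Lie groups. The identity can be made globally asymptotically and locally exponentially stable by arbitrarily small smooth feedbacks if and only if the group is contractible, the linearization is stabilizable, the unstable subgroup is trivial, and the drift is elliptic modulo the radical. We also show that every internally stable system with stabilizable linearization can be made BIBO stable for small inputs.
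\end{abstract}

\section{Introduction}

A linear control system on a connected Lie group $G$ has a drift whose flow consists of automorphisms, and right-invariant control vector fields \cite{AT}. The class contains the systems $\dot x=Ax+Bu$. Together with its projections to homogeneous spaces, it models every transitive control-affine system whose vector fields are complete and generate a finite-dimensional Lie algebra \cite{Jouan}. Most of the literature deals with controllability and control sets (see \cite{AD17, DS, DS26}). Stability of the drift was studied in \cite{DSS}, and Ayala and Da Silva \cite{AD} recently characterized internal stability and bounded-input, bounded-output (BIBO) stability. They show, for instance, that under the Lie algebra rank condition the positive orbit of the identity is bounded exactly when the unstable subgroup is trivial and the central subgroup is compact. These results describe the systems that are already stable. They leave open which systems can be made stable by feedback.

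On $\R^n$ two theorems answer this question. By the pole placement theorem \cite{Won}, a feedback can give a controllable system any prescribed spectrum. By the theorem of Sussmann, Sontag and Yang \cite{SSY}, bounded feedback achieves global stability exactly when $(A,B)$ is stabilizable and no eigenvalue of $A$ has positive real part. On a nonabelian group a feedback generally destroys the linearity of the drift, and the spectrum of the closed loop at the identity says little about its global behavior. A substitute for pole placement must therefore prescribe the whole flow.

Our main result does this for all flows near the drift (Theorem \ref{main}). Suppose that the ad-rank condition holds, and add to the drift any $C^1$-small vector field with bounded derivatives. It need not point in the directions of the inputs. Then the perturbed field is $C^\infty$ conjugate on all of $G$ to the closed loop of a small static feedback. There are no nonresonance or involutivity conditions, the recurrent set may be arbitrary, and the estimates lose no derivatives. The theorem allows nonlinear actuation, and it implies the same statement for every system on a compact manifold whose linearizations along the drift are controllable (Theorem \ref{compact}). This hypothesis is generic even with one input. Thus, up to a change of coordinates, a single scalar feedback can produce every dynamics near the drift.

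It follows that, to stabilize such a system, one may design the feedback as if all directions were actuated. We carry out this design on Lie groups. For a system with stabilizable linearization, we determine exactly which compact subgroups invariant under the drift can be globally stabilized by arbitrarily small feedbacks (Theorem \ref{stab}). For the identity, with local exponential stability, we get necessary and sufficient conditions with no hypothesis on the group or on the system (Theorem \ref{SSY}). Besides the two Euclidean conditions and the contractibility of $G$, a fourth condition appears: the drift must have no nilpotent part on the semisimple quotient. Finally, an internally stable system with stabilizable linearization can be made BIBO stable for small inputs, whether or not its central subgroup is compact (Theorem \ref{BIBO}).

Several earlier methods assign nonlinear dynamics. Feedback linearization \cite{JR} requires involutivity conditions, which are not generic. Kazantzis and Kravaris \cite{KK} remove them by solving for the feedback and the coordinates at once, as we do. Their result is local at an equilibrium, for analytic data and a nonresonant linear target. Immersion and invariance \cite{AO} allows nonlinear targets, but takes the solvability of the corresponding equation as a hypothesis. The idea that controllability makes an underdetermined linearized equation solvable goes back to Gromov \cite[Section 2.3]{Gro}, and was brought to stabilization by Coron \cite{Cor}. The Jurdjevic--Quinn method \cite{JQ} uses a hypothesis close to ours, but needs a proper function that does not increase along the drift, which excludes Jordan blocks on the imaginary axis. The induction in Section 4 is modeled on nested saturations and forwarding \cite{MP, SSY, Teel}.

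Section 2 fixes the framework and collects some estimates. Section 3 proves the pole placement theorems. Section 4 builds small dissipative perturbations of a linear vector field, and Section 5 combines the two to obtain the stabilization results.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with identity $e$, solvable radical $R$ and Lie algebra $\fg=T_eG$, whose bracket is the differential of $\Ad$. An inner product on $\fg$ is fixed, and $G$ carries the associated right-invariant metric. For $Y\in\fg$ and a point $x$ of $G$, or of a homogeneous space of $G$, we write $Y\cdot x=\frac{d}{dt}|_{t=0}\exp(tY)x$, and $Yh$ is the derivative of a function $h$ along this field. A $\fg$-valued map $v$ is identified with the vector field $x\mapsto v(x)\cdot x$. Smooth means $C^\infty$. A linear map is \emph{Hurwitz} if its eigenvalues have negative real parts, and \emph{elliptic} if it is semisimple with imaginary spectrum. The letter $c$ denotes positive constants that may change from line to line.

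\section{Preliminaries}

This section gathers the facts on linear vector fields and on spaces of smooth functions that the proofs require.

\subsection{Linear vector fields and linear control systems}

Let $\XC$ be a \emph{linear vector field}, that is, one whose flow $\varphi_t$ consists of automorphisms of $G$. Then $(d\varphi_t)_e=\rme^{t\DC}$ for a derivation $\DC$ of $\fg$. Given a linear map $B:\R^m\to\fg$, the associated \emph{linear control system} is
\begin{equation}
\dot g=\XC(g)+(Bu)\cdot g. \tag{$\Sigma_G$}
\end{equation}
Its linearization at $e$ is the pair $(\DC,B)$. The \emph{ad-rank condition} means that this pair is controllable, that is, $\fg=\sum_j\DC^jB\R^m$. The pair is \emph{stabilizable} if $\DC+BL$ is Hurwitz for some linear map $L$.

If $\dot g=\XC(g)+Z(t)\cdot g$, the curve $\varphi_{-t}(g(t))$ has speed $|\rme^{-t\DC}Z(t)|$. Hence the solutions that start in a compact set, with a common bound on $Z$, remain in a compact set on bounded time intervals. By lifting solutions, the same is true on $G/H$ for any closed $\varphi$-invariant subgroup $H$.

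Write $\fg=\fg^+\oplus\fg^0\oplus\fg^-$ according to the sign of the real parts of the eigenvalues of $\DC$, and let $G^+$, $G^0$, $G^-$ be the corresponding connected subgroups, called \emph{unstable}, \emph{central} and \emph{stable}. They are closed and $\varphi$-invariant, $G^\pm$ are nilpotent and simply connected, $G^0$ normalizes $G^\pm$, and $G^0\cap G^\pm=\{e\}$ (see \cite[Proposition 2.9]{DS} and \cite[Proposition 2.2]{AD}). In particular, if $G^+$ is trivial, then $G=G^0\ltimes G^-$. We then denote by $\pi:G\to G^0$ the projection, which is a homomorphism commuting with $\varphi$. We say that $\XC$ is \emph{elliptic modulo the radical} if $\DC$ induces an elliptic derivation on the Lie algebra of $G/R$.

We use the Malcev--Iwasawa theorem \cite[Chapter 14]{HN}: every compact subgroup of $G$ lies in a maximal one, and a maximal compact subgroup $C$ is connected, with $G/C$ diffeomorphic to a Euclidean space. Since a contractible closed manifold is a point, it has the following consequences.
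\begin{itemize}
\item[(M1)] A compact subgroup $C$ is maximal if and only if $G/C$ is contractible.
\item[(M2)] If $C$ is maximal and $C\subset H\subset L$, with $H$ and $L$ closed and connected, then $L/H$ is contractible.
\end{itemize}
If $C$ is a compact connected $\varphi$-invariant subgroup with Lie algebra $\fc$, the identity component of $\mathrm{Aut}(C)$ consists of inner automorphisms. So there is $E_0\in\fc$ with
\begin{equation}\label{inner}
\varphi_t(g)=\exp(tE_0)\,g\exp(-tE_0),\qquad g\in C.
\end{equation}
In particular, $\DC|_{\fc}$ is elliptic and $C\subset G^0$.

For $\xi\in\fg$ small, put $P(\xi)=\ad\xi/(\rme^{\ad\xi}-1)=1-\frac12\ad\xi+\cdots$.

\begin{lemma}\label{error}
Let $\dot\gamma=\XC(\gamma)+Z_1(t)\cdot\gamma$, and let $\xi(t)$ be a curve in a small neighborhood of $0\in\fg$. Then $g=\exp(\xi)\gamma$ solves $\dot g=\XC(g)+Z_2(t)\cdot g$ if and only if
$$\dot\xi=\DC\xi+P(\xi)Z_2-P(-\xi)Z_1.$$
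\end{lemma}

\begin{proof}
Put $a=\exp\xi$. Since $\varphi_t(a\gamma)=\varphi_t(a)\varphi_t(\gamma)$, the equation for $g$ is equivalent to $\dot a=\XC(a)+(Z_2-\Ad(a)Z_1)\cdot a$. In exponential coordinates $\XC$ is the field $\DC\xi$, and $Y\cdot a$ is the field $P(\xi)Y$. Finally, $P(\xi)\rme^{\ad\xi}=P(-\xi)$.
\end{proof}

\medskip
Consequently, for a smooth map $Z:G\to\fg$, the variational equation of $\XC+Z$ along an orbit $\gamma$ is $\dot\xi=A_Z(\gamma)\xi$, where
\begin{equation}\label{variational}
A_Z(g)\xi=\DC\xi+(\xi Z)(g)+[Z(g),\xi].
\end{equation}

\subsection{Functions with bounded derivatives}

Let $Y_1,\ldots,Y_n$ be an orthonormal basis of $\fg$. For a smooth map $h$ from $G$ to a Euclidean space, $r\geq0$ and $\lambda\geq1$, set
$$\|h\|_{r,\lambda}=\max_{0\leq j\leq r}\ \max_{i_1,\ldots,i_j}\ \lambda^{-j}\sup_G|Y_{i_1}\cdots Y_{i_j}h|,\qquad \|h\|_r=\|h\|_{r,1}.$$
Note that $\|h\|_{r,\lambda}=\max_{j\leq r}\lambda^{-j}\|h\|_j$. We write $h\in C_b^\infty$ if all these norms are finite. For a map that also depends on a Euclidean variable, $C_b^\infty$ means that all mixed derivatives are bounded. A function on a homogeneous space has the norms of its lift to the group.

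\begin{lemma}\label{calculus}
Fix $r\geq0$ and $a,\tau>0$. The following estimates hold with a constant $c$ that does not depend on $\lambda\geq1$ or on the functions involved.
\begin{enumerate}
\item $\|h_1h_2\|_{r,\lambda}\leq c\|h_1\|_{r,\lambda}\|h_2\|_{r,\lambda}$.
\item If $\|y\|_{r,\lambda}\leq a$, and the derivatives of $Q(g,y)$ of order at most $r$ are bounded by $a$ on the graph of $y$, then $\|Q(\cdot,y(\cdot))\|_{r,\lambda}\leq c$.
\item If $\partial_s\Psi=A(s,g)\Psi$, $\Psi(0,g)=\id$ and $\|A(s,\cdot)\|_{r,\lambda}\leq a$, then $\|\Psi(s,\cdot)^{\pm1}\|_{r,\lambda}\leq c$ for $|s|\leq\tau$.
\item If $\psi$ is the flow of $\XC+Z$ and $\|Z\|_r\leq a$, then $\|h\circ\psi_s\|_{r,\lambda}\leq c\|h\|_{r,\lambda}$ for $|s|\leq\tau$.
\item $\|h\|_r^2\leq4\|h\|_{r-1}\|h\|_{r+1}$, provided $r\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 2 are the Leibniz and chain rules for the fields $\lambda^{-1}Y_i$. For item 3, differentiate the equations of $\Psi$ and $\Psi^{-1}$ along these fields and apply Gronwall's inequality inductively.

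It suffices to prove item 4 for $\lambda=1$, and the case $r=0$ is trivial. In the right-invariant frame, the differential $J$ of $\psi_s$ solves $\partial_sJ=(A_Z\circ\psi_s)J$, and $\|A_Z\|_{r-1}\leq c$ by (\ref{variational}). By induction and item 3, $\|J(s,\cdot)\|_{r-1}\leq c$. The identity $Y_i(h\circ\psi_s)=\sum_jJ_{ji}\,(Y_jh)\circ\psi_s$ completes the induction.

Item 5 is Landau's inequality $\sup|x'|^2\leq4\sup|x|\sup|x''|$ for functions on $\R$, applied to the derivatives of $h$ along the curves $t\mapsto\exp(tY_i)g$.
\end{proof}

\section{Nonlinear pole placement}

Here we show that feedback realizes, up to conjugacy, all the vector fields near the drift. We treat Lie groups first and then deduce the case of compact manifolds.

\subsection{Systems on Lie groups}

We allow nonlinear actuation and consider
\begin{equation}
\dot g=\XC(g)+f(g,u)\cdot g,\qquad f\in C_b^\infty\big(G\times\{u\in\R^m;\,|u|\leq1\},\fg\big). \tag{$\Sigma_f$}
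\end{equation}
The closed loop of a feedback $k:G\to\R^m$ is $F_k=\XC+f(\cdot,k(\cdot))$. The drift is $F_0=\XC+f_0$, where $f_0=f(\cdot,0)$. The linearization along an orbit $\gamma$ of $F_0$ is
$$\dot\xi=A(\gamma)\xi+B(\gamma)w,\qquad A=A_{f_0},\qquad B=\partial_uf(\cdot,0).$$

\begin{definition}
The system $\Sigma_f$ has \emph{uniformly controllable linearizations} if there are $\tau,\kappa>0$ such that, for every orbit $\gamma$ of $F_0$,
$$\int_0^\tau\Psi(s)^{-1}B(\gamma(s))\big(\Psi(s)^{-1}B(\gamma(s))\big)^{\!\top}ds\geq\kappa\id,$$
where $\dot\Psi=A(\gamma)\Psi$ and $\Psi(0)=\id$.
\end{definition}

For $\Sigma_G$ the pair $(A,B)=(\DC,B)$ is constant, and this is the ad-rank condition.

\begin{theorem}\label{main}
Let $\Sigma_f$ have uniformly controllable linearizations. There are constants $\delta_r,c_r>0$, $r\geq1$, with the following property. For every $v\in C_b^\infty(G,\fg)$ with $\|v\|_1\leq\delta_1$, there exist $\xi\in C_b^\infty(G,\fg)$ and $k\in C_b^\infty(G,\R^m)$, $|k|\leq1$, such that $\Phi(g)=\exp(\xi(g))g$ is a diffeomorphism of $G$ and
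$$\Phi_*(F_0+v)=F_k.$$
Moreover:
\begin{enumerate}
\item $|d\Phi^{-1}|\leq2$, and $\|\xi\|_r+\|k\|_r\leq c_r\|v\|_r$ for every $r\geq1$ such that $\|v\|_r\leq\delta_r$;
\item if $v$ vanishes on a set invariant under the flow of $F_0$, then so do $\xi$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi$ be the flow of $F=F_0+v$. For $y=(\xi,w)$ near the origin of $\fg\times\R^m$, define
$$Q(g,y)=\DC\xi+P(\xi)f(\exp(\xi)g,w)-P(-\xi)\big(f_0(g)+v(g)\big).$$
We look for a map $y=(\xi,w):G\to\fg\times\R^m$ satisfying
\begin{equation}\label{conj}
F\xi=Q(\cdot,y(\cdot)),
\end{equation}
where $F\xi$ is the derivative of $\xi$ along $F$. By Lemma \ref{error}, this says that $\Phi$ sends each orbit $\gamma$ of $F$ to a solution of $\Sigma_f$ with control $w(\gamma(t))$. Every derivative of $Q$ that involves at most $r$ differentiations in $g$ is bounded in terms of $\|v\|_r$. Also,
\begin{equation}\label{Qzero}
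Q(g,0)=-v(g),\qquad |\partial_yQ(g,y)-(A(g),B(g))|\leq c(|y|+\|v\|_0).
\end{equation}

\medskip
{\bf Step 1:} \emph{Controllability persists.} For a small map $y\in C_b^\infty$, write $\partial_yQ(g,y(g))=(A^y(g),B^y(g))$. Define $\Psi$, $\Theta$ and $W$ by
$$\partial_s\Psi(s,g)=A^y(\psi_sg)\Psi(s,g),\qquad\Psi(0,g)=\id,$$
$$\Theta(s,g)=\Psi(s,g)^{-1}B^y(\psi_sg),\qquad W(g)=\int_0^\tau\Theta(s,g)\Theta(s,g)^\top ds.$$
By Lemma \ref{error}, the orbit of $F_0$ through $g$ is $\exp(x(s))\psi_sg$, where $\dot x=Q(\psi_sg,(x,0))$ and $x(0)=0$. If $\|v\|_0$ is small, (\ref{Qzero}) and Gronwall's inequality give $|x(s)|\leq c\|v\|_0$ on $[0,\tau]$. The maps $A$ and $B$ are bounded and Lipschitz. So, on $[0,\tau]$, the pair $(A^y,B^y)(\psi_sg)$ differs by at most $c(\|y\|_0+\|v\|_0)$ from the pair $(A,B)$ along that orbit. Hence there is $b\in(0,1]$, depending only on $\Sigma_f$, such that $Q$ is defined for $|y|\leq b$ and
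$$\|v\|_0\leq b,\quad\|y\|_0\leq b\qquad\implies\qquad W(g)\geq\tfrac{\kappa}{2}\id\quad\mbox{for all }g\in G.$$

\medskip
{\bf Step 2:} \emph{The linearized equation has a solution with finite memory.} For such $v$ and $y$, put
$$\Gamma(s,g)=-\Theta(s,g)^\top W(g)^{-1},\qquad \Lambda(s,g)=\Psi(s,g)\Big(\id+\int_0^s\Theta(\sigma,g)\Gamma(\sigma,g)\,d\sigma\Big).$$
Then
\begin{equation}\label{kernel}
\partial_s\Lambda=A^y(\psi_sg)\Lambda+B^y(\psi_sg)\Gamma,\qquad\Lambda(0,g)=\id,\qquad\Lambda(\tau,g)=0.
\end{equation}
For $h\in C_b^\infty(G,\fg)$, define
$$(T_yh)(g)=\int_0^\tau\begin{pmatrix}\Lambda\\ \Gamma\end{pmatrix}(s,\psi_{-s}g)\,h(\psi_{-s}g)\,ds.$$
Along an orbit of $F$ this reads
$$(T_yh)(\psi_tg)=\int_{t-\tau}^t\begin{pmatrix}\Lambda\\ \Gamma\end{pmatrix}(t-\sigma,\psi_\sigma g)\,h(\psi_\sigma g)\,d\sigma.$$
Differentiating in $t$ and using (\ref{kernel}), we see that $z=T_yh$ and its first component $\zeta$ satisfy
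\begin{equation}\label{linear}
F\zeta=\partial_yQ(\cdot,y)z+h.
\end{equation}
The matrices $W(g)$ lie in a fixed compact set of invertible matrices. Items 1--4 of Lemma \ref{calculus} therefore give
\begin{equation}\label{Tbound}
\|y\|_{r,\lambda}\leq1\qquad\implies\qquad\|T_yh\|_{r,\lambda}\leq a_1\|h\|_{r,\lambda}.
\end{equation}
Here $a_1\geq1$ depends on $r$ and on an upper bound for $\|v\|_r$, but not on $\lambda$. In particular, $T_yh\in C_b^\infty$.

\medskip
{\bf Step 3:} \emph{Newton's method converges.} Starting from $y_0=0$, define $y_j=(\xi_j,w_j)$ by
$$h_j=Q(\cdot,y_j)-F\xi_j,\qquad z_j=T_{y_j}h_j,\qquad y_{j+1}=y_j+z_j.$$
Then $h_0=-v$ and, by (\ref{linear}) and Taylor's formula,
\begin{equation}\label{taylor}
h_{j+1}=\int_0^1(1-s)\,\partial_y^2Q(\cdot,y_j+sz_j)(z_j,z_j)\,ds.
\end{equation}
As long as $\|y_j\|_0,\|y_{j+1}\|_0\leq b$, it follows from (\ref{Tbound}) and Lemma \ref{calculus} that
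\begin{equation}\label{step}
\|y_j\|_{r,\lambda},\ \|h_j\|_{r,\lambda}\leq1\quad\implies\quad
\|z_j\|_{r,\lambda}\leq a_1\|h_j\|_{r,\lambda},\quad\|h_{j+1}\|_{r,\lambda}\leq a_2\|h_j\|_{r,\lambda}^2,
\end{equation}
where $a_2$ has the same dependence as $a_1$.

Given $r\geq1$, take the constants $a_1,a_2$ that correspond to $\|v\|_r\leq1$, and choose $\delta_r$ with $2a_1\delta_r\leq b$ and $2a_2\delta_r\leq1$. If $\|v\|_r\leq\delta_r$, induction with $\lambda=1$ shows that the whole sequence is defined and
\begin{equation}\label{fast}
\|h_j\|_r\leq2^{1-2^j}\|v\|_r,\qquad\|z_j\|_r\leq a_12^{1-2^j}\|v\|_r,\qquad\|y_j\|_r\leq2a_1\|v\|_r\leq b.
\end{equation}
The sequence itself does not depend on $r$. From now on $\|v\|_1\leq\delta_1$. Then $y_j$ converges for $\|\cdot\|_1$ to a $C^1$ solution $y=(\xi,w)$ of (\ref{conj}), and $\|y\|_r\leq2a_1\|v\|_r$ whenever $\|v\|_r\leq\delta_r$.

\medskip
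{\bf Step 4:} \emph{The limit is smooth.} Fix any $r\geq1$. The norm $\|v\|_r$ may now be large. Take $a_1,a_2$ for this $r$ and this $v$, and put $a=1+a_1+a_2$. Since $\|v\|_0\leq1$, there is $\lambda_0\geq1$ with $\|h_0\|_{r,\lambda_0}\leq1$.

Suppose that $\|y_j\|_{r,\lambda},\|h_j\|_{r,\lambda}\leq1$. By (\ref{step}), the same norms of $y_{j+1}$ and $h_{j+1}$ are at most $a$. Their supremum norms are at most $1$ by Step 3, and so
$$\|y_{j+1}\|_{r,a\lambda}\leq1,\qquad\|h_{j+1}\|_{r,a\lambda}\leq1.$$
By induction, $\|y_j\|_r\leq(a^j\lambda_0)^r$. Thus, for every $r$, the sequence $\|z_j\|_r$ grows at most exponentially in $j$.

On the other hand, $\|z_j\|_0$ decays faster than any exponential, by (\ref{fast}). The inequality $\|z_j\|_r^2\leq4\|z_j\|_{r-1}\|z_j\|_{r+1}$ shows, by induction on $r$, that so does $\|z_j\|_r$. Hence $y=\sum_jz_j$ belongs to $C_b^\infty$.

\medskip
{\bf Step 5:} \emph{The map $\Phi$ is a diffeomorphism.} In the right-invariant frame, its differential is $Y\mapsto\rme^{\ad\xi}Y+P(\xi)^{-1}(Y\xi)$. After decreasing $\delta_1$, this is within $1/2$ of the identity. The map $\Phi$ moves points by a bounded distance, so it is proper, and hence a covering of $G$. It is homotopic to the identity, so the covering has one sheet.

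Put $k=w\circ\Phi^{-1}$. Equation (\ref{conj}) gives $\Phi_*F=F_k$. The chain rule shows that $k\in C_b^\infty$, and that $\|k\|_r\leq c\|w\|_r$ when $\|\xi\|_r\leq1$. This proves item 1. Finally, a set as in item 2 is $\psi$-invariant, and $h_0$ vanishes on it. By the formula for $T_y$ and (\ref{taylor}), all the $z_j$ and $h_j$ vanish on it too, and item 2 follows.
\end{proof}

\medskip
For linear control systems the hypothesis is also necessary.

\begin{corollary}\label{linearcase}
The conclusion of Theorem \ref{main} holds for $\Sigma_G$ if and only if $\Sigma_G$ satisfies the ad-rank condition.
\end{corollary}

\begin{proof}
Only necessity remains. Take $v_0$ with compact support, $v_0(e)=0$ and $(dv_0)_e=\id$. Apply the conclusion to $v=sv_0$, with the invariant set $\{e\}$. For all small $s$, the map $\DC+s\id$ is then similar to $\DC+B(dk)_e$ for some $k$. An uncontrollable eigenvalue of $(\DC,B)$ would thus be an eigenvalue of $\DC+s\id$ for all small $s$, which is impossible.
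\end{proof}

\subsection{Systems on compact manifolds}

\begin{theorem}\label{compact}
Let $\dot x=f(x,u)$, $u\in\R^m$, be a smooth system on a compact manifold $M$ without boundary, and put $f_0=f(\cdot,0)$. Assume that, for each $x\in M$, the linearization along the orbit of $f_0$ starting at $x$ is controllable on some interval $[0,\tau]$. Then, for every smooth vector field $F$ in a $C^1$ neighborhood of $f_0$, there are a smooth diffeomorphism $\Phi$ and a smooth feedback $k$ such that
$$\Phi_*F=f(\cdot,k(\cdot)).$$
For each $r\geq1$, the pair $(\Phi,k)$ tends to $(\id,0)$ in $C^r$ when $F$ tends to $f_0$ in $C^r$.
\end{theorem}

\begin{proof}
Embed $M$ in a flat torus $G=\R^N/\Z^N$, and let $p:U\to M$ be the nearest point projection of a tubular neighborhood. Denote by $\Pi(x)$ the orthogonal projection onto $\ker(dp)_x$, and by $Z^\sharp$ the lift of a vector field $Z$ on $M$ that is orthogonal to $\ker dp$. Note that $Z^\sharp=Z$ on $M$. Choose a smooth function $\chi:G\to[0,1]$ supported in $U$ and equal to $1$ near $M$, and consider on $G$ the system
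$$\dot x=\chi(x)\big(f^\sharp(x,u)+\Pi(x)u'\big)+(1-\chi(x))u'',\qquad u',u''\in\R^N.$$

If a forward orbit of its drift meets $\{\chi<1\}$, the linearization is fully actuated on a time interval, and so it is controllable. Otherwise the orbit stays in $\{\chi=1\}$, where $d\chi=0$. A solution of the adjoint equation that annihilates all the input directions then annihilates $\ker dp$. It is therefore the pullback of a solution of the adjoint equation on $M$ that annihilates the input directions of $f$, and it vanishes by hypothesis. The Gramians are continuous in the initial point and nondecreasing in $\tau$, so by compactness the linearizations are uniformly controllable.

Apply Theorem \ref{main} with $\XC=0$ and $v=\chi(F-f_0)^\sharp$. We get a diffeomorphism $\tilde\Phi$ and a feedback, whose $u$-component we call $\tilde k$. The perturbed drift $\chi F^\sharp$ restricts to $F$ on $M$. If $F$ is $C^1$ close to $f_0$, then $\chi=1$ on $\tilde\Phi(M)$, and $\Phi=p\circ\tilde\Phi|_M$ is $C^1$ close to the identity, hence a diffeomorphism of $M$. Applying $dp$ to the conjugacy relation gives
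$$(d\Phi)_xF(x)=f\big(\Phi(x),\tilde k(\tilde\Phi(x))\big),\qquad x\in M.$$
So we may take $k=\tilde k\circ\tilde\Phi\circ\Phi^{-1}$. The last assertion follows from item 1 of Theorem \ref{main}.
\end{proof}

\begin{remark}
For $\dot x=f_0+uf_1$, the hypothesis holds if the fields $\ad^j_{f_0}f_1$, $j\geq0$, span every tangent space. This is true for a generic pair $(f_0,f_1)$. Indeed, a generic $f_0$ has finitely many zeros, each with simple spectrum, and there the condition is Kalman's. In a flow box one has $\ad_{f_0}^jf_1=\partial_1^jf_1$. With $n=\dim M$, the $n\times2n$ matrices of rank less than $n$ have codimension $n+1$, so Thom's transversality theorem applies. Some closeness of $F$ to $f_0$ is unavoidable, since $F=0$ can be realized only if the inputs cancel the drift.
\end{remark}

\section{Dissipative perturbations of linear vector fields}

In view of Theorem \ref{main}, we now disregard the inputs and look for small perturbations of $\XC$ that have a prescribed attractor. We proceed by induction along a chain of homogeneous spaces.

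\subsection{Damping on homogeneous spaces}

Let $H\subset L$ be closed connected $\varphi$-invariant subgroups of $G$, with Lie algebras $\fh\subset\fl$. We write $o=eH$, and keep the name $\XC$ for the field induced on $L/H$.

\begin{definition}\label{robust}
Let $v\in C_b^\infty(L/H,\fl)$. A compact invariant set $\AC$ of $\XC+v$ is a \emph{robust global attractor} if, for every neighborhood $U$ of $\AC$, there is $\eta>0$ with the following property. For each compact set $\KC$ there is $T>0$ such that all solutions of
$$\dot x=\XC(x)+(v(x)+d(t))\cdot x,\qquad x(0)\in\KC,$$
with $d:[0,\infty)\to\fl$ measurable and $|d|\leq\eta$, lie in $U$ for $t\geq T$.
\end{definition}

Such a set is globally asymptotically stable. Its Lyapunov stability follows from the uniform attraction of a compact neighborhood and from continuous dependence on initial conditions.

\begin{definition}
The space $L/H$ \emph{admits damping} if, for all $r\geq1$ and $\delta>0$, there is $v\in C_b^\infty(L/H,\fl)$ with $v(o)=0$ and $\|v\|_r\leq\delta$, such that $\{o\}$ is a robust global attractor of $\XC+v$ and the linearization of $\XC+v$ at $o$ is Hurwitz.
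\end{definition}

\begin{lemma}\label{tower}
Let $H'\subset H\subset L$ be closed connected $\varphi$-invariant subgroups. If $L/H$ and $H/H'$ admit damping, then so does $L/H'$.
\end{lemma}

\begin{proof}
Let $\sigma:U_0\to L$ be a section over a neighborhood of $o\in L/H$, with $\sigma(o)=e$. The points of $L/H'$ above $U_0$ are written uniquely as $\sigma(x)z$, with $x\in U_0$ and $z\in H/H'$. For $Y\in\fl$ and small $t$, we have $\exp(tY)\sigma(x)\in\sigma(\exp(tY)x)H$ and $\varphi_t(\sigma(x))\in\sigma(\varphi_t(x))H$. Hence, in these coordinates,
\begin{equation}\label{coordinates}
Y\cdot(x,z)=\big(Y\cdot x,\ (\alpha(x)Y)\cdot z\big),\qquad\XC(x,z)=\big(\XC(x),\ \XC(z)+\beta(x)\cdot z\big),
\end{equation}
where the linear map $\alpha(x):\fl\to\fh$ and the vector $\beta(x)\in\fh$ are smooth in $x$. Moreover, $\beta(o)=0$ and $\alpha(x)\Ad(\sigma(x))Y=Y$ for $Y\in\fh$.

Let $\chi$ be a smooth function with compact support in $U_0$, equal to $1$ near $o$. Given dampings $v_1$ on $L/H$ and $v_2$ on $H/H'$, define
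$$v=v_1(x)+\chi(x)\Ad(\sigma(x))v_2(z),$$
where the second term is extended by zero. By (\ref{coordinates}), $\|v\|_r\leq\|v_1\|_r+c\|v_2\|_r$, with $c$ independent of $v_1$ and $v_2$. So $v$ is as small as we wish.

With a disturbance $d$, the projection $x$ of a solution solves the disturbed equation for $v_1$. While $\chi(x)=1$, we also have
$$\dot z=\XC(z)+(v_2(z)+d_2)\cdot z,\qquad d_2=\beta(x)+\alpha(x)(v_1(x)+d).$$
For $d=0$ the linearization at $(o,o)$ is block triangular, with Hurwitz diagonal blocks.

Now let $U_1\times U_2$ be a compact neighborhood of $(o,o)$, and let $\eta_2$ correspond to $U_2$ in Definition \ref{robust}. Shrink $U_1$ and choose $\eta$ so that $\chi(x)=1$ and $|d_2|\leq\eta_2$ for $x\in U_1$ and $|d|\leq\eta$. Decrease $\eta$ so that it also serves for $U_1$. The solutions that start in a given compact set satisfy $x(t)\in U_1$ after a common time $T_1$, and the points $z(T_1)$ lie in a compact set. Hence $z(t)\in U_2$ after a further common time.
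\end{proof}

\begin{lemma}\label{blocks}
The space $L/H$ admits damping in each of the following cases.
\begin{enumerate}
\item $L/H$ is a Euclidean vector space with origin $o$, on which $\varphi$ acts by linear isometries and $L$ by affine isometries, and every constant vector field is induced by an element of $\fl$.
\item $L/H=S/K$, where $S$ is a semisimple quotient of $L$ with Cartan decomposition $\fs=\fk\oplus\fp$, $K$ is the connected subgroup with Lie algebra $\fk$, and $\varphi_t(x)=\exp(tE)x$ for some $E\in\fk$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Lift the constant fields linearly to $\fl$, and let $v(x)$ be the lift of $-\epsilon x/\sqrt{1+|x|^2}$. The iterated derivatives of this map along affine vector fields are bounded, so $\|v\|_r\leq c\epsilon$. The linearization at $o$ is a skew-symmetric map minus $\epsilon\id$. Along disturbed solutions,
$$\frac{d}{dt}|x|\leq-\frac{\epsilon|x|}{\sqrt{1+|x|^2}}+c|d|,$$
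which gives the claim.

2. It suffices to construct $v$ with values in $\fs$ and lift it linearly to $\fl$. Give $\fs$ an inner product for which $\ad\fk$ is skew-symmetric and $\ad\fp$ is symmetric. For $x=gK$, set
$$\vartheta(x)=\log\frac{\tr(\Ad(g)\Ad(g)^\top)}{\dim\fs},\qquad q(x)=\frac{\Ad(g)\Ad(g)^\top}{\tr(\Ad(g)\Ad(g)^\top)},$$
and define $\mu(x)\in\fs$ by $\langle\mu,Y\rangle=Y\vartheta=2\tr(\ad(Y)q)$. The matrix $q$ is bounded, and
$$Yq=\ad(Y)q+q\ad(Y)^\top-2\tr(\ad(Y)q)\,q$$
is a polynomial in $q$. Therefore $\mu\in C_b^\infty$, and clearly $\mu(o)=0$.

The map $Y\mapsto\exp(Y)K$ is a diffeomorphism from $\fp$ onto $S/K$. For a unit vector $Y\in\fp$, the map $\ad Y$ is symmetric, traceless and nonzero. So the function
$$t\mapsto\vartheta(\exp(tY)K)=\log\big(\tr\rme^{2t\ad Y}/\dim\fs\big)$$
has positive second derivative, and it vanishes at $0$ together with its first derivative. It follows that $\vartheta$ is proper with a nondegenerate minimum at $o$, that $|\mu|^2\geq c\vartheta$ near $o$, and that $|\mu|$ is bounded away from zero outside each neighborhood of $o$.

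Take $v=-\epsilon\mu$. Since $\vartheta$ is $K$-invariant, $\XC\vartheta=0$, and along disturbed solutions
$$\dot\vartheta\leq-\epsilon|\mu|^2+c|d|\,|\mu|.$$
Thus $\{o\}$ is a robust global attractor. For $d=0$ it is locally exponentially stable, so the linearization is Hurwitz.
\end{proof}

\subsection{Maximal compact subgroups as attractors}

\begin{proposition}\label{central}
Assume that $G=G^0$ and that $\XC$ is elliptic modulo the radical. If $C$ is a $\varphi$-invariant maximal compact subgroup, then $G/C$ admits damping.
\end{proposition}

\begin{proof}
By Lemma \ref{tower}, it is enough to join $G$ to $C$ by a chain of closed connected $\varphi$-invariant subgroups whose successive quotients are covered by Lemma \ref{blocks}.

Let $S=G/R$, and let $\bar C$ be the image of $C$ in $S$. The flow induced on $S$ is the conjugation by $\exp(tE)$, with $\ad E$ elliptic. The closure of $\{\rme^{t\ad E}\}$ is compact and normalizes $\Ad(\bar C)$, so both groups lie in one maximal compact subgroup of $\Ad(S)$. Hence there is a Cartan decomposition $\fs=\fk\oplus\fp$ with $E\in\fk$ and $\bar C\subset K$, where $K$ is the connected subgroup with Lie algebra $\fk$. Here we use that $K$ is closed and contains the center of $S$ \cite[Theorem 6.31]{Kn}. If $H_0$ is the preimage of $K$ in $G$, then $G/H_0$ is of type 2.

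The group $K$ has a compact Lie algebra, so $K=K_c\times\R^j$ with $K_c$ compact. By (M2), $S/\bar C=G/CR$ is contractible, and so $\bar C=K_c$ by (M1). Thus $H_0/CR=\R^j$. The group $H_0$ acts on it by translations and $\varphi$ acts trivially, so this quotient is of type 1.

Put $R_0=R$, and let $R_{i+1}$ be the closure of the commutator subgroup of $R_i$. These subgroups are closed, connected, normal and $\varphi$-invariant, and they are trivial for large $i$. It remains to treat $L=CR_i$ and $H=CR_{i+1}$. The space $V=L/H=R_i/(R_i\cap H)$ is a connected abelian Lie group. It is contractible by (M2), and so it is a vector space. On $V$, the group $R_i$ acts by all translations, $C$ acts by a linear representation $\rho$, and $\varphi_t$ acts as $\rme^{tA}$, where $A$ has imaginary spectrum.

By (\ref{inner}), $A_0=A-d\rho(E_0)$ commutes with $\rho(C)$. In particular, it commutes with the elliptic map $d\rho(E_0)$, and so its spectrum is imaginary. Its semisimple and nilpotent parts $A_s$ and $A_n$ also commute with $\rho(C)$. Choose an inner product on $V$ invariant under $\rho(C)$ and $\rme^{tA_s}$. The subspaces $V_j=\ker A_n^j$ are invariant under $\rho(C)$ and $\rme^{tA}$, and both act isometrically on $V_j/V_{j-1}$.

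Let $L_j=\{g\in L;\ go\in V_j\}$, which is the stabilizer of $V_j$ in $L$. It is closed and $\varphi$-invariant, and it is connected because $L_j/H=V_j$. These subgroups increase from $H$ to $L$, and each $L_j/L_{j-1}=V_j/V_{j-1}$ is of type 1.
\end{proof}

\medskip
The stable subgroup needs no damping. The estimate that shows this is a variant of the one in the proof of \cite[Theorem 4.4]{AD}.

\begin{lemma}\label{lift}
Assume that $G^+$ is trivial. Let $C\subset G^0$ be a compact $\varphi$-invariant subgroup, and let $Z=Z^0+Z^-\in C_b^\infty(G^0,\fg^0\oplus\fg^-)$ vanish on $C$. If $C$ is a robust global attractor of $\XC+Z^0$ on $G^0$, then it is a robust global attractor of $\XC+Z\circ\pi$ on $G$. If the first field has a Hurwitz linearization at $e$, so does the second.
\end{lemma}

\begin{proof}
Write $g=xz$, with $x\in G^0$ and $z\in G^-$, and $d=d^0+d^-$. The disturbed equation becomes
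$$\dot x=\XC(x)+(Z^0(x)+d^0)\cdot x,\qquad\dot z=\XC(z)+d_2\cdot z,$$
where $d_2=\Ad(x^{-1})(Z^-(x)+d^-)$. The assertion on linearizations follows from this triangular form.

There is $\nu>0$ with $|\rme^{t\DC}Y|\leq c\rme^{-\nu t}|Y|$ for $Y\in\fg^-$ and $t\geq0$. The curve $s\mapsto\varphi_{t-s}(z(s))$ has speed $|\rme^{(t-s)\DC}d_2(s)|$. So, if $\varrho$ is the right-invariant distance of $G^-$,
$$\varrho(z(t),e)\leq c\rme^{-\nu(t-T)}\varrho(z(T),e)+\frac c\nu\sup_{s\geq T}|d_2(s)|,\qquad t\geq T.$$
Since $d_2$ is small when $x$ is near $C$ and $d$ is small, we conclude as in Lemma \ref{tower}.
\end{proof}

\section{Stabilization of linear control systems}

We now turn the perturbations of Section 4 into feedbacks, and show that the conditions used to build them are necessary.

\subsection{Internal stabilization}

\begin{theorem}\label{stab}
Let $\Sigma_G$ be a linear control system on a connected Lie group, with $(\DC,B)$ stabilizable, and let $C$ be a compact $\varphi$-invariant subgroup. The following statements are equivalent.
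\begin{enumerate}
\item For every $\epsilon>0$ there is a smooth feedback $k$, with $|k|\leq\epsilon$, for which $C$ is globally asymptotically stable.
\item $C$ is a maximal compact subgroup, $G^+$ is trivial, and $\XC$ is elliptic modulo the radical.
\item For all $\epsilon>0$ and $r\geq1$ there is a feedback $k\in C_b^\infty$, vanishing on $C$ and with $\|k\|_r\leq\epsilon$, for which $C$ is a robust global attractor and, if $C=\{e\}$, the linearization at $e$ is Hurwitz.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2\Rightarrow3)$ By (\ref{inner}), $C$ is a maximal compact subgroup of $G^0$. Since $G^-\subset R$, the groups $G$ and $G^0$ have the same semisimple quotient. Lifting to $G^0$ the damping given by Proposition \ref{central}, we get $v\in C_b^\infty(G^0,\fg^0)$, vanishing on $C$ and with $\|v\|_r$ as small as we wish, such that $C$ is a robust global attractor of $\XC+v$. If $C=\{e\}$, the linearization is Hurwitz.

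The system induced on $G^0$ has linearization $(\DC|_{\fg^0},B^0)$, where $B^0=(d\pi)_eB$. This pair is stabilizable and $\DC|_{\fg^0}$ has imaginary spectrum, so it is controllable. Theorem \ref{main} gives a diffeomorphism $\Phi$ of $G^0$ fixing $C$ pointwise, and a feedback $k_0$ vanishing on $C$, with
$$\Phi_*(\XC+v)=\XC+B^0k_0,\qquad\|k_0\|_r\leq c_r\|v\|_r.$$
As $|d\Phi^{-1}|\leq2$, the map $\Phi^{-1}$ sends solutions of the closed loop with disturbances bounded by $\eta$ to solutions of $\XC+v$ with disturbances bounded by $2\eta$. Hence $C$ is a robust global attractor of $\XC+B^0k_0$, and the linearizations of the two fields at $e$ are similar. By Lemma \ref{lift} with $Z=Bk_0$, the feedback $k=k_0\circ\pi$ has the required properties.

\bigskip
$(3\Rightarrow1)$ This is immediate.

\bigskip
$(1\Rightarrow2)$ We prove the three conditions in turn.

\medskip
\emph{The subgroup $C$ is maximal.} Let $C'\supset C$ be a maximal compact subgroup. For large times, the flow of the closed loop carries $C'$ into a tubular neighborhood of $C$. So the inclusion $C'\to G$, which is a homotopy equivalence, is homotopic to a map with values in $C$. The top homology of $C'$ with coefficients in $\Z/2$ is nonzero, and hence $\dim C\geq\dim C'$. As $C'$ is connected, $C=C'$.

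\medskip
\emph{The subgroup $G^+$ is trivial.} Define $\omega:G\to\fg$ by $\XC(g)=\omega(g)\cdot g$. Then
$$\omega(gh)=\omega(g)+\Ad(g)\omega(h),\qquad\omega(\varphi_tg)=\rme^{t\DC}\omega(g),$$
and $\omega(\exp\xi)=P(\xi)^{-1}\DC\xi$ for small $\xi$. Along a solution of $\dot g=\XC(g)+Z(t)\cdot g$ we therefore have
$$\dot\omega=\DC\omega+\DC Z+[Z,\omega].$$
Suppose that $\fg^+\neq0$. There are $\nu>0$ and inner products such that $\langle\DC Y,Y\rangle\geq2\nu|Y|^2$ on $\fg^+$ and $\langle\DC Y,Y\rangle\leq\nu|Y|^2$ on $\fg^0\oplus\fg^-$. Let $p$ and $q$ be the norms of the components of $\omega$ in these two spaces. If $|Z|\leq\epsilon$, then almost everywhere on $\{p\geq q\}$,
$$\frac d{dt}(p-q)\geq\nu p-c\epsilon(1+p).$$
Start at $\exp\xi$, with $\xi\in\fg^+$ small and nonzero, so that $p(0)=p_0>0$ and $q(0)=0$. For small $\epsilon$, the right-hand side is at least $\nu p_0/4$ as long as $p-q\geq p_0/2$. Hence $p\to\infty$, and the solution does not approach $C$. This contradicts item 1.

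\medskip
\emph{The drift is elliptic modulo the radical.} Let $\ad X$ be the derivation induced on the Lie algebra $\fs$ of $S=G/R$. It is skew-symmetric for the Killing form and has no eigenvalue with positive real part, so its spectrum is imaginary. Suppose that the nilpotent part $N$ of $X$ has a nonzero component $N_1$ in a simple ideal $\fs_1$.

As in Proposition \ref{central}, the image $\bar C$ of $C$ is the compact factor $K_c$ of $K$ for some Cartan decomposition. Write $\fs_1=\fk_1\oplus\fp_1$ accordingly. The projection $\fc_1$ of $\fc$ to $\fs_1$ is then an ideal of $\fk_1$ containing $[\fk_1,\fk_1]$. Since $\DC|_{\fc}$ is semisimple, $N_1$ centralizes $\fc_1$.

The centralizer of $\fc_1$ in $\fs_1$ is invariant under the Cartan involution and under $\ad\fk_1$. It contains $N_1\notin\fk_1$, so it meets $\fp_1$ nontrivially. As $\fs_1$ is simple, $\fk_1$ acts faithfully and irreducibly on $\fp_1$, and $\fp_1$ generates $\fs_1$. It follows that $\fc_1=0$. Then $\fk_1$ is abelian, so $\dim\fp_1\leq2$ and $\fs_1=\mathfrak{sl}(2,\R)$. In this algebra no nonzero semisimple element commutes with $N_1$, so the component of $X$ in $\fs_1$ is $N_1$.

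The homomorphism $G\to\mathrm{PSL}(2,\R)$ associated with $\fs_1$ is trivial on $C$, and $C\to G$ is a homotopy equivalence. It therefore lifts to a homomorphism onto the universal cover of $\mathrm{PSL}(2,\R)$. Thus $G$ acts transitively on the universal cover $\R$ of the projective line, and $C$ acts trivially. In a suitable angular coordinate, $N_1$ acts as $\sin^2\theta\,\partial_\theta$, and all elements of $\fs_1$ act as periodic vector fields. Since $N_1$ fixes $0$, the function $\theta(g)=g\,0$ satisfies, along solutions of $\dot g=\XC(g)+Z(t)\cdot g$,
$$\dot\theta\geq\sin^2\theta-c|Z|.$$
For small $Z$, the nonempty set $\{\theta\geq\pi/2\}$ is positively invariant, whereas $\theta=0$ on $C$. This contradicts item 1.
\end{proof}

\medskip
The case $C=\{e\}$ is the Sussmann--Sontag--Yang theorem for Lie groups.

\begin{theorem}\label{SSY}
Let $\Sigma_G$ be a linear control system on a connected Lie group. There exists, for every $\epsilon>0$, a smooth feedback with $|k|\leq\epsilon$ that makes $e$ globally asymptotically and locally exponentially stable if and only if
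\begin{itemize}
\item[(i)] $G$ is contractible;
\item[(ii)] $(\DC,B)$ is stabilizable;
\item[(iii)] $G^+$ is trivial;
\item[(iv)] $\XC$ is elliptic modulo the radical.
\end{itemize}
In this case the feedback can be chosen as in item 3 of Theorem \ref{stab}.
\end{theorem}

\begin{proof}
Local exponential stability means that $\DC+B(dk)_e$ is Hurwitz, so (ii) is necessary. By (M1), $\{e\}$ is a maximal compact subgroup exactly when (i) holds. Theorem \ref{stab} gives the rest.
\end{proof}

\begin{remark}
Condition (iv) is empty for solvable groups, but it does not follow from the other three. An example is the universal cover of $\mathrm{SL}(2,\R)$, with $\DC\neq0$ nilpotent and $B$ surjective.

The words ``for every $\epsilon$'' cannot be replaced by ``for some $\epsilon$'', as they can on $\R^n$. The system
$$\dot x=u_1,\qquad\dot y=y+u_1y+u_2$$
is linear for the group law $(x,y)(x',y')=(x+x',y+\rme^xy')$, and its unstable subgroup is nontrivial. Let $\chi:\R\to[0,1]$ be smooth, with $\chi(y)=0$ for $|y|\leq1$ and $\chi(y)=1$ for $|y|\geq2$. Under the bounded feedback
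$$u_1=-2\chi(y)-(1-\chi(y))\tanh x,\qquad u_2=-5\tanh y,$$
we have $y\dot y\leq-\frac25y^2$ everywhere, and $\dot x=-\tanh x$ for $|y|\leq1$. So the origin is globally asymptotically and locally exponentially stable.
\end{remark}

Invariance of the control vector fields can be replaced by uniform controllability. On $\R^n$, the next result applies to systems $\dot x=Ax+f(x,u)$ with no triangular structure.

\begin{corollary}
The equivalence in Theorem \ref{stab} also holds for any system $\Sigma_f$ with $f(\cdot,0)=0$ and uniformly controllable linearizations.
\end{corollary}

\begin{proof}
The proof of $(1\Rightarrow2)$ uses only that the closed loop is $\XC+Z$ with $\|Z\|_0$ small. For $(2\Rightarrow3)$, first use Proposition \ref{central} and Lemma \ref{lift} to get the perturbation $v$ on all of $G$. Then apply Theorem \ref{main} to $\Sigma_f$, and transfer the attractor by $\Phi$ as before.
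\end{proof}

\subsection{BIBO stabilization}

Following \cite{AD}, the system $\Sigma_G$ is \emph{internally stable} if all forward orbits of $\XC$ are bounded. By \cite[Theorem 5.2]{AD}, this means that $G^+$ is trivial and $\DC|_{\fg^0}$ is elliptic. Without feedback, and under the Lie algebra rank condition, arbitrarily small inputs then produce unbounded trajectories unless $G^0$ is compact \cite[Theorem 4.4]{AD}. A small feedback removes this restriction on the group.

\begin{theorem}\label{BIBO}
Let $\Sigma_G$ be an internally stable linear control system on a connected Lie group, with $(\DC,B)$ stabilizable. For every $\epsilon>0$ there are a smooth feedback with $|k|\leq\epsilon$ and a number $\eta>0$ such that the system
$$\dot g=\XC(g)+B\big(k(g)+u(t)\big)\cdot g,\qquad|u|\leq\eta,$$
has a bounded reachable set from every compact set. In particular, every continuous output is bounded along its trajectories. Moreover, a maximal compact subgroup of $G$ is a robust global attractor of the closed loop.
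\end{theorem}

\begin{proof}
The group $\mathrm{Aut}(G^0)$ is closed in $\mathrm{Aut}(\fg^0)$ and $\DC|_{\fg^0}$ is elliptic, so the closure of $\{\varphi_t|_{G^0}\}$ is a torus $\mathbb T$. Let $\hat C\supset\mathbb T$ be a maximal compact subgroup of $G^0\rtimes\mathbb T$, and put $C=\hat C\cap G^0$. This subgroup is compact and $\varphi$-invariant, and $G^0/C=(G^0\rtimes\mathbb T)/\hat C$ is contractible. Then $G/C\cong G^-\times G^0/C$ is contractible too, so $C$ is maximal in $G$ by (M1).

As $G/R$ is a quotient of $G^0$, the drift is elliptic modulo the radical. Theorem \ref{stab} gives a feedback for which $C$ is a robust global attractor. Apply Definition \ref{robust} to a compact neighborhood $U$ of $C$, with $d=Bu$. For small inputs, the solutions that start in a compact set lie in $U$ after a common time $T$. By Section 2.1, they lie in a compact set up to time $T$.
\end{proof}

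\begin{remark}
A bound on the inputs is unavoidable, as the scalar system $\dot x=k(x)+u$ shows. Theorem \ref{BIBO} gives only a sufficient condition. We do not decide here when BIBO stabilization is possible for a drift that preserves no maximal compact subgroup.
\end{remark}

\end{document}
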